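\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tr}{\mathrm{tr}}

\title{The exact cost of an unknown correlation between measurement error and sampling error in small area prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area estimates can borrow strength from covariates recorded on the same sampled units as the response. The errors in the covariates and the response are then correlated. Existing predictors treat their covariance matrix as known, although it is estimated from those few units. We determine what this ignorance costs when the number of areas tends to infinity. Suppose each area has $m$ normal observations whose errors are driven by $k$ factors with unknown, area-specific loadings. The minimax regret relative to the best predictor is at most the fraction $\{1-(m-1)/k\}_+$ of the variance of the direct estimator, and it converges to exactly this fraction as the number of covariates grows. With $p$ covariates and unrestricted covariance matrices, the fraction is zero if and only if $p\le m-2$, and for fixed $m$ it approaches one at the exact rate $1/p$. With uncorrelated errors it is zero for every $p$. The lower bounds come from explicit populations that satisfy the usual measurement error model and generate identically distributed data. In each of them the best predictor is almost exact, yet no procedure improves appreciably on the direct estimator in all of them when $p$ is large. The mean squared prediction error is not identified either.
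\end{abstract}

\section{Introduction}

The Conservation Effects Assessment Project (CEAP) illustrates a common situation in official statistics. County estimates of soil erosion are wanted, each county contains few sampled fields, and useful explanatory variables are recorded only on those fields. \citet{berg} take the survey estimate of runoff as a covariate. Its error is correlated with the error in the response, and their simulations show that a predictor which ignores the correlation can be worse than the direct estimator. Most surveys record many variables that could be used in this way.

The predictors available for this problem descend from \citet{fay}. \citet{yl} allow for error in the covariates, and \citet{bell} compare functional and structural versions of that model. \citet{ybarra} and \citet{berg} allow the two errors to be correlated. All of these predictors take the covariance matrix of the errors in each area as known. In the CEAP analysis the matrix is computed from the units that also produce the estimates, and the resulting correlations run from $-0.84$ to $1$. One may hope that this is harmless when there are many areas, because the ensemble can supply what a single area lacks. We ask whether any procedure can fulfill that hope.

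Empirical Bayes theory has so far been encouraging. \citet{soloff} obtain nearly parametric regret for normal vectors with known covariance matrices. For a single normal variable with unknown, area-specific variance, \citet{ho} obtains nearly parametric regret and \citet{zhao} obtain vanishing regret by a different method. Where the best predictor cannot be learned, the loss has been found to be small. Without a model for the errors, \citet{aurora} match the best predictor based on $m-1$ of $m$ replicates, and the loss is of order $m^{-2}$ in regular problems. For binary data, \citet{skibinsky} and \citet{li} bound the unavoidable loss by $2^{-m}$. The work of \citet{li} is the closest to ours, and the quantity that we evaluate is their identification regret. It is classical that mixtures over the mean and variance of a normal distribution need not be identified \citep{teicher}. The binary case shows, however, that failure to identify a mixing distribution says little about the loss in prediction.

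We show that covariates from the same survey behave differently, even under exact normality. The loss can be the whole sampling variance, and we find its exact worst-case value. For the upper bound, we prove that the survey identifies the conditional distribution of the part of the sampling error that lies in the span of the differences between sampled units. For the lower bound, we construct populations that hide all of the remaining part. These populations have a linear linking model with known coefficients and known sampling variances. Only the correlations are unknown.

Section 2 defines the model and a predictor and states the minimax results. Section 3 constructs the least favorable populations and treats estimation of the mean squared prediction error (MSPE). Section 4 returns to CEAP, and Section 5 discusses what remains open. Complete proofs are in Appendices A--D.

\section{Model and Predictor}

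Area $i=1,\ldots,n$ has $m\ge2$ sampled units. Unit $j$ supplies a response $y_{ij}$ and a vector $w_{ij}$ of $p$ covariates. We assume that
\begin{equation}\label{model}
(y_{ij},w_{ij}')'\mid(\mu_i,\Sigma_i)\stackrel{ind}{\sim}N_{p+1}(\mu_i,\Sigma_i),
\qquad (\mu_i,\Sigma_i)\stackrel{iid}{\sim}G,
\end{equation}
where $\mu_i=(\theta_i,x_i')'$ and the \emph{population} $G$ is unknown. The target is $\theta_i$. Let $Z_i$ be the $(p+1)\times m$ matrix of data for area $i$, and let $(Y_i,W_i')'$ be its sample mean. The sampling error $e_i=Y_i-\theta_i$ and the measurement error $W_i-x_i$ have joint covariance matrix $\Psi_i=\Sigma_i/m$. We obtain the area level model of \citet{berg} by adding the linking model
\begin{equation}\label{link}
\theta_i=\beta_0+x_i'\beta_1+b_i,\qquad b_i\sim N(0,\sigma_b^2)\ \text{independent of }(x_i,\Sigma_i).
\end{equation}

Let $J=\mathrm{diag}(0,I_p)$. For $1\le k\le p+1$ and $B\ge1$, the class $\G(k,p,B)$ consists of the populations that satisfy the following conditions.
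\begin{itemize}
\item[A.1] $\Sigma=\Gamma+B^{-1}J$, where $\Gamma$ is positive semidefinite of rank $k$ and its nonzero eigenvalues lie in $[B^{-1},B]$.
\item[A.2] The variance of the response satisfies $B^{-1}\le\Sigma_{11}\le1$.
\item[A.3] $E_G\exp(|\mu|^2/B)\le2$.
\end{itemize}
Thus $k$ factors drive the errors, apart from independent noise of known variance in the covariates. By A.2, the largest possible variance of the direct estimator $Y_i$ is $1/m$. The case $k=p+1$ leaves the covariance matrices unrestricted: every compact set of positive definite matrices with $\Sigma_{11}\le1$ is covered once $B$ is large.

\begin{remark}
As in the functional model, we prescribe no form for the distribution of $x_i$. The constant $B$ keeps $\Sigma_i$ nonsingular and makes the class compact. We let $n\to\infty$ with $B$ fixed, so a positive limiting regret cannot be attributed to slow convergence or to populations that change with $n$.
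\end{remark}

\subsection{Predictor as a Function of the True Population}

We omit the index $i$ when discussing one area. The best predictor is $\delta_G(Z)=E_G(\theta\mid Z)$, and we denote its MSPE by $M(G)$. A function $\delta$ of $Z$ has MSPE $M(G)+\reg(\delta,G)$, where
\[
\reg(\delta,G)=E_G\{\delta(Z)-\delta_G(Z)\}^2 .
\]
The minimax regret over a class $\G$ is
\[
R_n(\G)=\inf_{\hat\theta}\sup_{G\in\G}\Big\{n^{-1}\sum_{i=1}^nE_G(\hat\theta_i-\theta_i)^2-M(G)\Big\},
\]
where each $\hat\theta_i$ may use all of the data and knowledge of $\G$. Write $f_G$ for the density of $Z$. Lemma \ref{limit} of Appendix A shows that $R_n(\G)$ is bounded below by, and converges to,
\begin{equation}\label{ident}
r(\G)=\sup_{f}\ \inf_{\delta}\ \sup_{G\in\G:\,f_G=f}\reg(\delta,G),
\end{equation}
where $f$ ranges over the densities generated by $\G$. We express the limit as a fraction of the variance of the direct estimator by defining
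\[
\rho(m,k,p)=m\,\sup_{B\ge1}\ \lim_{n\to\infty}R_n\{\G(k,p,B)\},\qquad \rho^*(m,p)=\rho(m,p+1,p).
\]

\subsection{A Predictor That the Survey Identifies}

Like \citet{berg}, we predict the sampling error and subtract the result from $Y$. Put $\nu=m-1$. Let $H$ be an $m\times\nu$ matrix with orthonormal columns that are orthogonal to the vector of ones. We call $XH$ the \emph{contrasts} of a sample $X$. Let $\iota$ denote the first coordinate vector, of whatever dimension is required.

By A.1, $Z$ is the sum of independent covariate noise and a sample $X$ from $N(\mu,\Gamma)$. Let $\bar X$ be the mean of that sample and $D=XH$. Define
\begin{equation}\label{ehat}
Q=D'\Gamma^{+}D,\qquad q=D'\Gamma^{+}(\bar X-\mu),\qquad \tilde e=\iota'DQ^{+}q,
\end{equation}
where $+$ denotes the Moore--Penrose inverse. The variable $\tilde e$ is the response coordinate of the generalized least squares projection of $\bar X-\mu$ on the columns of $D$. Our predictor is
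\begin{equation}\label{pred}
\delta^\circ(Z)=Y-E_G(\tilde e\mid Z).
\end{equation}
Although $\tilde e$ involves the unknown $(\mu,\Gamma)$, Lemma \ref{span} of Appendix B shows that $\delta^\circ$ depends on $G$ only through $f_G$. The reason is that the sample can be moved within its own affine span in enough directions to trace out the conditional Laplace transform of $(q,Q)$.

\subsection{Minimax Regret}

The first theorem shows that, with enough covariates, the worst-case guarantee of \eqref{pred} cannot be improved.

\begin{theorem}\label{main}
Let $m\ge2$ and $1\le k\le p+1$.
\begin{itemize}
\item[(a)] The predictor \eqref{pred} has regret at most $m^{-1}\{1-(m-1)/k\}_+$ for every $G\in\G(k,p,B)$. Hence $\rho(m,k,p)\le\{1-(m-1)/k\}_+$.
\item[(b)] If $k\ge m$ and $p\ge mL+k+1$ for an integer $L\ge1$, then
\[
\rho(m,k,p)\ge\Big(1-\frac{m-1}{k}\Big)\Big\{1-\Big(1-\frac1{k-m+1}\Big)^{L}\Big\}.
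\]
\end{itemize}
Consequently,
\[
\lim_{p\to\infty}\rho(m,k,p)=\Big(1-\frac{m-1}{k}\Big)_+ .
\]
\end{theorem}

The convergence in $p$ is exponentially fast. For $k=m$ the limit $1/m$ is reached as soon as $p\ge2m+1$. The second theorem removes the factor structure.

\begin{theorem}\label{full}
Let $m\ge2$ and $p\ge1$.
\begin{itemize}
\item[(a)] With unrestricted covariance matrices,
\[
\min\Big\{1,\frac{m-1}{p+1}\Big\}\ \le\ 1-\rho^*(m,p)\ \le\ (4m+2)\,\frac{m-1}{p+1}.
\]
\item[(b)] $\rho^*(m,p)=0$ if and only if $p\le m-2$.
\item[(c)] Let $\G_0$ consist of the populations in $\G(p+1,p,B)$ for which the sampling error is uncorrelated with the measurement error in every area. Then $R_n(\G_0)\to0$ for all $p$ and $B$.
\end{itemize}
\end{theorem}

\begin{remark}
Parts (a) and (c) isolate the role of the correlation. Without it, two units per area suffice to learn the best predictor, however many covariates there are. With it, the worst-case regret tends to the entire variance of the direct estimator for every fixed $m$. The loss is then of order $1/m$, in contrast to the orders $m^{-2}$ and $2^{-m}$ recalled in Section 1.
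\end{remark}

\begin{remark}
The upper bounds on the regret do not use the linking model \eqref{link}. The lower bounds on the regret in Theorems \ref{main}(b) and \ref{full}(a) hold even if \eqref{link} is imposed and its parameters are known. The necessity in Theorem \ref{full}(b) is proved without imposing \eqref{link}.
\end{remark}

\section{Least Favorable Populations}

A sample of $m$ units has only $m-1$ contrasts. The action of an $m\times m$ orthogonal matrix on $m-1$ independent vectors determines the matrix if its determinant is known, but carries no information on the determinant itself. We pass the unit-level errors through a chain of area-specific orthogonal matrices and report intermediate values as covariates. A statistician who knows the determinants can run the chain backward and recover the sampling error. One who does not loses a direction of that error at each link.

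\subsection{Construction}

Fix integers $m\le k_1\le\cdots\le k_L=k$ and $p\ge mL+k+1$. Fix $0<c<1$, $s=(1-c^2)^{1/2}$ and $\kappa>0$. For $l=1,\ldots,L$, let $P_l$ be a $k\times k$ orthogonal matrix that acts on the first $k_l$ coordinates and fixes the others. The $P_l$ are the same in all areas and are chosen in Appendix C.

There is one population $G_\eta$ for each $\eta\in\{-1,1\}^L$. Under $G_\eta$, an area draws the following independent variables:
\begin{itemize}
\item $U_l$, uniform on the $m\times m$ orthogonal matrices with determinant $\eta_l$, for $l=1,\ldots,L$;
\item $\zeta_0,\ldots,\zeta_L\sim N_k(0,I/m)$ and $b\sim N(0,\sigma_b^2)$.
\end{itemize}
Put $\tilde U_l=\mathrm{diag}(U_l,I_{k-m})$ and $\tilde U_0=P_{L+1}=I_k$. Unit $j$ independently draws $g_j^{(0)}\sim N_k(0,I)$, and for $l=0,\ldots,L$ we set
\begin{equation}\label{chain}
a_j^{(l)}=g_j^{(l)}+(c/s)\zeta_l,\qquad
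g_j^{(l+1)}=P_{l+1}\tilde U_l\big(c\,g_j^{(l)}-s\,\zeta_l\big).
\end{equation}
The response is $y_j=\iota'a_j^{(0)}+b$. The covariates are
\begin{itemize}
\item $\iota'a_j^{(0)}$;
\item the first $m$ coordinates of $a_j^{(l)}$, for $l=1,\ldots,L$;
\item the $k$ coordinates of $g_j^{(L+1)}$;
\item as many zeros as are needed to reach $p$.
\end{itemize}
Finally, independent $N(0,\kappa^2)$ noise is added to each covariate of each unit.

\begin{remark}
The split in \eqref{chain} is the familiar Gaussian randomization that produces two independent pieces; see, for example, \citet{leiner}. Hiding information from too small a group of units is the idea of threshold secret sharing \citep{shamir}. Here both devices have to operate inside the normal model \eqref{model}, and the distributions of the data have to agree exactly.
\end{remark}

\subsection{Properties of the Populations}

Define $A_0=0$ and
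\begin{equation}\label{rec}
A_l=\Big(1-\frac1{k_l-m+1}\Big)A_{l-1}+\frac1{k_l},\qquad l=1,\ldots,L.
\end{equation}

\begin{theorem}\label{pop}
For every $\epsilon>0$ and $\sigma_b^2>0$, one can choose $P_1,\ldots,P_L$, $c$ and $\kappa$ so that all $G_\eta$ belong to $\G(k,p,\kappa^{-2})$ and have the following properties.
\begin{itemize}
\item[(i)] The linking model \eqref{link} holds with $\beta_0=0$ and $\beta_1=\iota$. The diagonal of $\Sigma_i$ is the same constant vector in all areas and all populations, and $\Sigma_{11}=1$.
\item[(ii)] The distribution of the data does not depend on $\eta$.
\item[(iii)] $M(G_\eta)\le\epsilon/m$ for every $\eta$.
\item[(iv)] For every $n$ and every predictor, there is an $\eta$ for which
\[
n^{-1}\sum_{i=1}^nE_{G_\eta}(\hat\theta_i-\theta_i)^2\ge(A_L-\epsilon)/m .
\]
\end{itemize}
\end{theorem}

The lower bounds in Theorems \ref{main}(b) and \ref{full}(a) follow from two choices of the $k_l$. Both choices allow $A_L$ to be made arbitrarily close to one by increasing $k$ and $L$.

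\subsection{Estimation of the MSPE}

When the best predictor cannot be found, one might settle for an honest assessment of a predictor that has been chosen. This is also impossible in general.

\begin{corollary}\label{mspe}
In Theorem \ref{pop} there are $\eta$ and $\eta'$ such that the fixed predictor $\delta_{G_\eta}(Z_i)$ has MSPE at most $\epsilon/m$ under $G_\eta$ and at least $2(A_L-2\epsilon)/m$ under $G_{\eta'}$. For every $n$, every estimator of this MSPE has expected absolute error at least $(A_L-3\epsilon)/m$ under one of the two populations.
\end{corollary}

With many covariates, the same data can therefore arise when a predictor is almost exact and when its MSPE is almost twice the variance of the direct estimator. The conclusion applies to the jackknife and the bootstrap as it does to any other method.

\section{Implications for CEAP}

Model \eqref{model} idealizes CEAP, which has unequal weights and sample sizes and is analyzed on the log scale. Within that idealization, the results are reassuring for the analysis of \citet{berg}, where $p=1$. With three or more units per county, the best predictor can be learned without knowledge of $\Psi_i$. With two units the worst-case regret is positive, but it is at most half of the variance of the direct estimator.

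The picture changes if more survey variables are added. For $m=2$ and $p=5$, Theorem \ref{pop} with $L=1$ and $k=2$ gives a worst-case regret of at least half of that variance. The bound \eqref{tbound} of Appendix D raises the fraction above $0.90$ for $m=2$ and $p=100$, and above $0.91$ for $m=5$ and $p=1000$. Increasing the number of counties does not reduce any of these figures.

\section{Discussion}

We have determined how much is lost when the correlation between measurement error and sampling error must be learned from the survey. Of the $k$ directions in which the sampling error can lie, the $m-1$ directions spanned by the contrasts can always be handled optimally. The others can all be hidden. The assumption that $\Psi_i$ is known is thus a substantive one, and with many covariates it can be worth the whole sampling variance.

The obstruction can be removed by design. By Theorem \ref{full}(c), it disappears if the errors are uncorrelated, as when the covariates come from an independent sample. Alternatively, one additional response can be collected in a random subset of the areas. Its regression on $Z_i$ is $\delta_G(Z_i)$, as in the supplementary sample method of \citet{krutchkoff}.

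The results have limits. They concern the worst case, and the least favorable populations have nearly collinear errors. We give no rate of convergence in $n$, and the procedure in Appendix A is not meant for computation. Theorem \ref{full}(a) has the exact order in $p$ for fixed $m$, but its two sides differ by the factor $4m+2$. We do not know whether the loss becomes total when $p$ is large relative to $m$ or only when it is large relative to $m^2$.

\section*{Appendix A: Limit of the Minimax Regret}

We use one published result. For a family of densities that is totally bounded in $L^1$, there is an estimator, based on an independent sample, whose $L^1$ error tends to zero in probability uniformly over the family \citep{yatracos}.

\begin{lemma}\label{limit}
Let $\G$ be a nonempty, weakly closed subset of $\G(k,p,B)$. Then $R_n(\G)\ge r(\G)$ for all $n$, and $R_n(\G)\to r(\G)$.
\end{lemma}

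\begin{proof}
Given a predictor and a density $f$, put
\begin{equation}\label{jensen}
\delta(z)=n^{-1}\sum_{i=1}^nE(\hat\theta_i\mid Z_i=z),
\end{equation}
where the other areas have density $f$. This function is the same for all $G$ with $f_G=f$. The other areas are independent of $(Z_i,\theta_i)$, so by Jensen's inequality the average MSPE of the predictor is at least the MSPE of $\delta$. This gives $R_n(\G)\ge r(\G)$.

For the converse, A.1 and A.2 confine $\Sigma$ to a compact set of positive definite matrices. With A.3, this makes $\G$ weakly compact and $\theta^2$ uniformly integrable. Let $f_{\mu,\Sigma}$ be the conditional density of $Z$, and put
\[
N_G=\int\theta f_{\mu,\Sigma}\,dG,\qquad S_G=\int\theta^2f_{\mu,\Sigma}\,dG.
\]
For each value of $Z$, the integrands defining $f_G$, $N_G$ and $S_G$ are bounded and continuous in $(\mu,\Sigma)$. The three functions are therefore pointwise continuous in $G$. By Scheff\'e's lemma, $f_G$ and $S_G$ are also continuous in $L^1$. For bounded $\delta$,
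\[
\reg(\delta,G)=\int(\delta-N_G/f_G)^2f_G,
\]
and the integrand is at most $2\|\delta\|_\infty^2f_G+2S_G$. The generalized dominated convergence theorem shows that $\reg(\delta,G)$ is continuous in $G$.

Fix $\epsilon>0$ and write $r=r(\G)$. For each $f$ in the compact family $\{f_G:G\in\G\}$, choose $\delta_f$ with $\reg(\delta_f,G)<r+\epsilon$ whenever $f_G=f$. We may take $\delta_f$ bounded, by truncating in $L^2(f)$ a rule that nearly attains the infimum in \eqref{ident}. The set $\{G:\reg(\delta_f,G)\ge r+\epsilon\}$ is compact, and none of its members generates $f$. Hence there is $t_f>0$ such that
\[
\reg(\delta_f,G)<r+\epsilon\quad\text{whenever}\quad\|f_G-f\|_1\le3t_f.
\]
Cover the family by finitely many balls with centers $f_a$ and radii $t_a=t_{f_a}$.

For area $i$, compute a uniformly consistent estimator $\hat f$ from the other areas. Use $\delta_{f_a}(Z_i)$ for the first $a$ with $\|\hat f-f_a\|_1\le2t_a$, taking $a=1$ if there is none. If $\|\hat f-f_G\|_1\le\min_at_a$, such an $a$ exists and $\|f_G-f_a\|_1\le3t_a$. The conditional regret is then below $r+\epsilon$. The complementary event has probability tending to zero uniformly in $G$, and on it the conditional regret is bounded. Thus $\limsup R_n(\G)\le r+\epsilon$.
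\end{proof}

\section*{Appendix B: Conditional Distribution of $\tilde e$ Given the Data}

\begin{lemma}\label{span}
For $G\in\G(k,p,B)$, the joint distribution of $(Z,\tilde e)$ is determined by $f_G$. Moreover,
\[
E_G(e-\tilde e)^2=m^{-1}E_G(\Sigma_{11})\,(1-\nu/k)_+ .
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\Lambda\Lambda'$, where $\Lambda$ has $k$ linearly independent columns. Given $(\mu,\Gamma)$, we have $\bar X=\mu+\Lambda\xi$ and $D=\Lambda\Xi$. Here $\xi\sim N_k(0,I/m)$, and $\Xi$ is an independent $k\times\nu$ matrix of standard normal variables. Then $Q=\Xi'\Xi$ and $q=\Xi'\xi$. If $\Pi$ is the orthogonal projection on the columns of $\Xi$, then
\[
e-\tilde e=\iota'\Lambda(I-\Pi)\xi .
\]
Rotation invariance gives $E(I-\Pi)=(1-\nu/k)_+I$. Since $|\Lambda'\iota|^2=\Sigma_{11}$, the second assertion follows.

The covariate noise has a known characteristic function without zeros, so $f_G$ determines the distribution of $X$. For $a\in\mathbb R^\nu$ and an invertible $\nu\times\nu$ matrix $T$, define
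\[
\tau(\bar X,D)=(\bar X+Da,\;DT).
\]
This map does not involve $(\mu,\Gamma)$. It sends $(\xi,\Xi)$ to $(\xi+\Xi a,\Xi T)$ and has Jacobian $|\det T|^k$ in these variables. Their density is proportional to $\exp\{-m|\xi|^2/2-\tr(\Xi'\Xi)/2\}$. Change variables, and then integrate over $G$. For every nonnegative measurable $\phi$,
\begin{equation}\label{cov}
E_G\,\phi\{\tau^{-1}(\bar X,D)\}
=|\det T|^k\,E_G\Big[\phi(\bar X,D)\exp\{-m\,a'q-\tfrac12\tr(QS)\}\Big],
\end{equation}
where $S=m\,aa'+TT'-I$.

The left side of \eqref{cov} depends only on the distribution of $X$. Thus
\[
E_G\big[\exp\{-m\,a'q-\tfrac12\tr(QS)\}\mid X\big]
\]
is almost surely finite and is determined by that distribution. Every pair $(a,S)$ near the origin with $S$ symmetric arises in this way, by taking $T=(I+S-m\,aa')^{1/2}$.

Now take two populations with the same $f_G$. For almost every $X$, their conditional Laplace transforms of $(q,Q)$ are finite and equal at all rational pairs near the origin. By convexity they are finite and continuous in a neighborhood of the origin, so they agree there. The conditional distributions of $(q,Q)$ given $X$ therefore coincide. Since $\tilde e$ is a function of $(X,q,Q)$ and the covariate noise is independent of these variables, the first assertion follows.
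\end{proof}

\section*{Appendix C: Properties of the Least Favorable Populations}

\begin{proof}[Proof of Theorem \ref{pop}]
Put $O=\tilde U_LP_L\cdots\tilde U_1P_1$. A bar over a unit-level variable denotes its mean over the $m$ units.

\medskip\noindent\emph{Step 1: The model.}
Given the area-level variables, the data for a unit are an affine function of $g_j^{(0)}$ plus the covariate noise. Thus \eqref{model} holds with $\Sigma=\Lambda\Lambda'+\kappa^2J$. The matrix $\Lambda$ has $k$ columns, is continuous in $(U_1,\ldots,U_L)$, and contains the block $c^{L+1}O$. So $\Lambda\Lambda'$ has rank $k$, and its nonzero eigenvalues lie in a compact subset of $(0,\infty)$ that does not depend on $\kappa$. The mean $\mu$ is a linear function of $(\zeta_0,\ldots,\zeta_L,b)$ with bounded coefficients. Hence $G_\eta\in\G(k,p,\kappa^{-2})$ for all small $\kappa$.

The conditional covariance matrix of $g_j^{(l)}$ is $c^{2l}I$, so the diagonal of $\Sigma$ is constant and $\Sigma_{11}=1$. We have $\theta=(c/s)\iota'\zeta_0+b=\iota'x+b$, and $b$ is independent of $(x,\Sigma)$. This proves (i). Note also that $e=\iota'\bar g^{(0)}$.

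\medskip\noindent\emph{Step 2: The sample means.}
The map $(g,\zeta)\mapsto(sg+c\zeta,\;cg-s\zeta)$ is orthogonal. By \eqref{chain}, for fixed $U_1,\ldots,U_L$, the vector
\[
V=\big(s\bar a^{(0)},\ldots,s\bar a^{(L)},\bar g^{(L+1)}\big)
\]
is an orthogonal transformation of $(\bar g^{(0)},\zeta_0,\ldots,\zeta_L)\sim N(0,I/m)$. Let $D_0$ be the $k\times\nu$ matrix of contrasts of the $g_j^{(0)}$. It follows that $V\sim N(0,I/m)$ and that $V$ is independent of $(U_1,\ldots,U_L,D_0)$. Inverting the transformation gives
\begin{equation}\label{omega}
e=\omega'V,
\end{equation}
where $\omega$ is a unit vector that depends only on the $U_l$. The last block of $\omega$ is $c^{L+1}O\iota$.

\medskip\noindent\emph{Step 3: The contrasts.}
Define $D_l=\tilde U_lP_lD_{l-1}$ and $\D=(D_0,\ldots,D_L)$. Let $C_l$ be the first $m$ rows of $P_lD_{l-1}$. Before the noise is added, the contrasts of the reported variables are
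\[
\iota'D_0,\qquad c^lC_l\ \ (l=1,\ldots,L),\qquad c^{L+1}D_L .
\]
These are functions of $\D$. They also determine $\D$, by backward induction, because $P_lD_{l-1}$ consists of $C_l$ above the last $k-m$ rows of $D_l$.

The $m\times(m-1)$ matrix $C_l$ has independent standard normal entries, so it has rank $m-1$ almost surely. Let $h_l\in\mathbb R^m$ be a unit vector orthogonal to its columns. Multiplying $U_l$ on the right by $I-2h_lh_l'$ leaves $U_lC_l$ unchanged. Given $D_0,\ldots,D_{l-1}$, this multiplication interchanges the uniform distributions on the matrices of determinant $1$ and $-1$. Therefore the conditional distribution of $D_l$ does not depend on $\eta_l$, and the distribution of $\D$ does not depend on $\eta$.

Let $\mathcal F$ be the collection formed by $V$, $\D$, $b$ and the covariate noise. These four are independent, and none has a distribution that depends on $\eta$. A sample is determined by its mean and its contrasts, so $Z$ is a function of $\mathcal F$. This proves (ii).

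Exactly two orthogonal matrices map $C_l$ to the first $m$ rows of $D_l$. They are $U_l$ and $U_l(I-2h_lh_l')$, and they have opposite determinants. Hence $U_l$ is a function of $(\eta_l,\D)$. We write $O_\eta$ and $\omega_\eta$ for the resulting functions of $\D$.

\medskip\noindent\emph{Step 4: The best predictor when $\eta$ is known.}
Suppose first that $\kappa=0$. Then $\D$ and $\bar g^{(L+1)}$ are observed, and we may use the predictor
\[
Y-c^{L+1}(O_\eta\iota)'\bar g^{(L+1)} .
\]
By \eqref{omega}, its error is the contribution of the other blocks of $V$. Its MSPE under $G_\eta$ is therefore $(1-c^{2L+2})/m$. Approximate this predictor in $L^2$ by a bounded continuous function of the data, and apply that function to the noisy data. Dominated convergence gives
\begin{equation}\label{oracle}
\limsup_{\kappa\to0}M(G_\eta)\le(1-c^{2L+2})/m .
\end{equation}

\medskip\noindent\emph{Step 5: The best predictor when $\eta$ is unknown.}
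Let $\bar G=2^{-L}\sum_\eta G_\eta$, so that $\eta$ is a uniformly distributed area-level variable. By Step 3, $\eta$ is independent of $\mathcal F$. Let $\bar\omega$ and $\bar O$ be the averages of $\omega_\eta$ and $O_\eta$ over $\eta$, with $\D$ fixed. Since $Z$ is a function of $\mathcal F$ and $\theta=Y-e$, for every $\kappa$ we have
\begin{align}
M(\bar G)&\ge E\,\mathrm{Var}(e\mid\mathcal F)=m^{-1}E|\omega_\eta-\bar\omega|^2\notag\\
&\ge m^{-1}c^{2L+2}E|O_\eta\iota-\bar O\iota|^2
=m^{-1}c^{2L+2}\big(1-E|\bar O\iota|^2\big).\label{mix}
\end{align}
The average of the two possible values of $U_l$ is $U_l(I-h_lh_l')$, and the $\eta_l$ are independent. Regard $h_l$ as a vector in $\mathbb R^k$ by appending zeros. Then $\bar O\iota=v_L$, where
\[
v_0=\iota,\qquad v_l=\tilde U_l(I-h_lh_l')P_lv_{l-1}.
\]

\medskip\noindent\emph{Step 6: Choice of the $P_l$.}
For this step only, let the $P_l$ be independent and uniform on the orthogonal group of the first $k_l$ coordinates. We show that $E|v_l|^2=1-A_l$.

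The vector $v_{l-1}$ is supported on the first $k_l$ coordinates. Let $\mathcal T_l\subset\mathbb R^{k_l}$ be the column space of the first $k_l$ rows of $D_{l-1}$, and let $\Pi_l$ be the projection on $\mathcal T_l$. The unit vector $P_l'h_l$ lies in $\mathbb R^{k_l}$ and is orthogonal to $\mathcal T_l$.

Condition on $D_0$ and on the $(P_t,U_t)$ with $t<l$. Multiplying $P_l$ on the right by an orthogonal transformation of $\mathbb R^{k_l}$ that fixes $\mathcal T_l$ pointwise changes neither $C_l$ nor the distribution of $P_l$. So $P_l'h_l$ spans a uniformly distributed line in the orthogonal complement of $\mathcal T_l$, which has dimension $k_l-\nu$. Since $|v_l|^2=|v_{l-1}|^2-(h_l'P_lv_{l-1})^2$, we obtain
\begin{equation}\label{step}
E|v_l|^2=E|v_{l-1}|^2-\frac{E|v_{l-1}|^2-E|\Pi_lv_{l-1}|^2}{k_l-\nu}.
\end{equation}

Two invariants determine the last expectation. First, $D_{l-1}'P_l'h_l=0$, so
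\[
D_l'v_l=D_{l-1}'v_{l-1}=\cdots=D_0'\iota .
\]
Second, the earlier transformations act orthogonally within the first $k_l$ coordinates. The first $k_l$ rows of $D_{l-1}$ therefore have the same cross-product matrix $K_l$ as the first $k_l$ rows of $D_0$. Hence
\[
|\Pi_lv_{l-1}|^2=\iota'D_0K_l^{-1}D_0'\iota .
\]
This is the leverage of the first row in a $k_l\times\nu$ standard normal matrix. The $k_l$ leverages are exchangeable and sum to $\nu$, so each has mean $\nu/k_l$. Substituting in \eqref{step} shows that $1-E|v_l|^2$ satisfies \eqref{rec}. In particular $0\le A_L\le1$.

It follows that there are fixed matrices $P_1,\ldots,P_L$ with $1-E|\bar O\iota|^2\ge A_L$. They do not depend on $c$ or $\kappa$.

\medskip\noindent\emph{Step 7: Conclusion.}
Choose $c$ with $1-c^{2L+2}\le\epsilon/2$. Then choose $\kappa$ so small that Step 1 applies and \eqref{oracle} gives (iii). By \eqref{mix},
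\begin{equation}\label{mbar}
M(\bar G)\ge(A_L-\epsilon)/m .
\end{equation}
For any predictor, the function $\delta$ in \eqref{jensen} is the same for all $\eta$, by (ii). Its MSPE averaged over $\eta$ is its MSPE under $\bar G$, which is at least $M(\bar G)$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary \ref{mspe}]
Let $\|\cdot\|$ be the $L^2$ norm under the common distribution of $Z$. By (ii), $\delta_{\bar G}$ is the average of the $\delta_{G_\eta}$. By (iii) and \eqref{mbar},
\[
2^{-L}\sum_\eta\|\delta_{G_\eta}-\delta_{\bar G}\|^2
=M(\bar G)-2^{-L}\sum_\eta M(G_\eta)\ge(A_L-2\epsilon)/m .
\]
The average of $\|\delta_{G_\eta}-\delta_{G_{\eta'}}\|^2$ over all pairs is twice the left side. For some pair, then, $\reg(\delta_{G_\eta},G_{\eta'})\ge2(A_L-2\epsilon)/m$. This and (iii) give the first assertion. An estimator of the MSPE has the same distribution under both populations, so the second assertion follows from the triangle inequality.
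\end{proof}

\section*{Appendix D: Proofs of Theorems \ref{main} and \ref{full}}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{span}, $\delta^\circ$ depends only on $f_G$. Also $\delta^\circ-\delta_G=E_G(e-\tilde e\mid Z)$. Jensen's inequality, Lemma \ref{span} and A.2 give
\[
\reg(\delta^\circ,G)\le m^{-1}(1-\nu/k)_+ .
\]
Part (a) now follows from Lemma \ref{limit}.

Properties (iii) and (iv) of Theorem \ref{pop} give $\rho(m,k,p)\ge A_L-2\epsilon$ for every $\epsilon>0$. With $k_1=\cdots=k_L=k$, the solution of \eqref{rec} is
\[
A_L=(1-\nu/k)\big[1-\{1-1/(k-\nu)\}^L\big],
\]
which proves (b). Letting $L\to\infty$ gives the limit for $k\ge m$. For $k<m$ it follows from (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
\emph{Part (a).} The left inequality is Theorem \ref{main}(a) with $k=p+1$. For the right inequality, put $t=\lfloor(p-m)/(2m+1)\rfloor$. If $t\le0$, then $p\le3m$ and the asserted bound exceeds one.

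Suppose $t\ge1$. Apply Theorem \ref{pop} with $L=2t$ and $k_l=\nu+\lceil l/2\rceil$, which requires $m+t(2m+1)\le p$ covariates. The matrices $\Sigma$ in these populations lie in a compact set of positive definite matrices. The populations therefore also belong to $\G(p+1,p,B)$ for large $B$, and $\rho^*(m,p)\ge A_{2t}$. Two steps of \eqref{rec} give
\[
u^2A_{2u}=(u-1)^2A_{2u-2}+(2u-1)\frac{u}{\nu+u},\qquad u=1,\ldots,t .
\]
The weights $(2u-1)/t^2$ sum to one. By convexity of $x\mapsto1/(1+x)$,
\begin{equation}\label{tbound}
\rho^*(m,p)\ge\sum_{u=1}^t\frac{2u-1}{t^2}\,\frac1{1+\nu/u}
\ge\Big(1+\frac{\nu}{t^2}\sum_{u=1}^t\frac{2u-1}{u}\Big)^{-1}
\ge\frac{t}{t+2\nu}.
\end{equation}
Finally, $t+2\nu\ge t+2\ge(p+1)/(2m+1)$. Hence $1-\rho^*(m,p)\le2\nu(2m+1)/(p+1)$.

\medskip\noindent\emph{Part (b).} If $p\le m-2$, part (a) gives $\rho^*(m,p)=0$. For the converse it suffices to treat $p=m-1$, since independent standard normal covariates can be appended.

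The characteristic function of $Z$ at an $m\times m$ matrix $T$ is $\exp\{i\mu'u-\tr(\Sigma S)/2\}$, where $u=T1_m$ and $S=TT'$. The polynomial
\[
F(u,S)=m\det S-u'\,\mathrm{adj}(S)\,u
\]
vanishes at all such pairs. Indeed, $u'S^{-1}u=m$ when $T$ is invertible, and the general case follows by continuity.

Let $\psi(\mu,\Sigma)$ be a smooth function with integral one, supported in a compact box on which $\Sigma$ is positive definite and $\Sigma_{11}<1$. For arbitrary $u$ and symmetric $S$, write
\[
\hat\psi(u,S)=\int\exp\{i\mu'u-\tr(\Sigma S)/2\}\,\psi(\mu,\Sigma)\,d\mu\,d\Sigma .
\]
The polynomial $F$ is real and even in $u$. Integration by parts therefore yields a real linear combination $\varphi$ of derivatives of $\psi$ with $\hat\varphi=F\hat\psi$. In particular, $\int\varphi=0$.

Let $\pi$ be the uniform density on the box. For small $\epsilon>0$, the functions $\pi\pm\epsilon\varphi$ are densities of populations $G_\pm$, which lie in $\G(p+1,p,B)$ for large $B$. Since $F(T1_m,TT')=0$, we have $f_{G_+}=f_{G_-}$.

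In the notation of Appendix A, the Fourier transform of $N_{G_+}-N_{G_-}$ at $T$ is
\[
-2\epsilon i\,\frac{\partial(F\hat\psi)}{\partial u_1}
=4\epsilon i\,\{\mathrm{adj}(S)u\}_1\,\hat\psi(u,S).
\]
At $T=\lambda I$ this equals $4\epsilon i\lambda^{2m-1}\hat\psi(\lambda1_m,\lambda^2I)$, which is nonzero for small $\lambda>0$. Thus $\delta_{G_+}\ne\delta_{G_-}$ in $L^2(f_{G_+})$. Every rule has regret at least $\|\delta_{G_+}-\delta_{G_-}\|^2/4>0$ under one of the two populations, and Lemma \ref{limit} gives $\rho^*(m,p)>0$.

\medskip\noindent\emph{Part (c).} The class $\G_0$ is weakly closed. In this class the responses are independent of the covariates given $(\mu,\Sigma)$. Repeat the argument for \eqref{cov}, applying $\tau$ to the responses alone and allowing $\phi$ to depend also on the unchanged covariates. It shows that $f_G$ determines the conditional distribution, given all of $Z$, of the pair $(q,Q)$ computed from the responses alone. That computation has $k=1$, so $\tilde e=e$. Hence $f_G$ determines $\delta_G$, and $r(\G_0)=0$. Lemma \ref{limit} completes the proof.
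\end{proof}

\end{document}
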